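\documentclass[10pt]{elsarticle}
\usepackage{fullpage,amsmath,amssymb,enumerate}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\He}{Sym}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\row}{row}
\def\T{\mathrm{T}}
\def\d{\mathrm{d}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\eps{\varepsilon}
\def\bs{{\boldsymbol{\sigma}}}
\def\psd{\mathbb{S}_{\succeq0}}
\newenvironment{proof}{\par\noindent{\it Proof:~}}{\hfill$\diamondsuit$\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}
\begin{frontmatter}

\title{Causal and Finite-Preview Lyapunov Conditions for Linear Symmetric Matrix-Valued Impulsive Systems\\ --\\ An Exact Characterization and the Optimal Preview Length}
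\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniform exponential stability of a linear impulsive system on the cone of positive semidefinite matrices is known to be equivalent to the solvability of coupled Lyapunov differential and difference equations. The known solution uses the whole future of the coefficients and of the impulse times. We determine how much of this future is needed. For a uniformly bounded family of systems, and any increasing pattern of information that includes the past, a solution using only the available information exists if and only if exponential stability persists under finitely valued random schedules and cone-preserving martingale perturbations. The known theorem is the case of full information. We then show that, for a stable family of dimension $n$ with time decay rate $\alpha$ and overshoot $\beta$, a finite memory and any preview longer than $\log(\min\{n,\beta\})/\alpha$ suffice. This threshold cannot be lowered in the worst case, even with unlimited memory and for time-invariant systems in which only the impulse times vary. Exact convex conditions for stabilization with bounded nonanticipative gains follow. Applications to state-dependent scheduling, dwell-time conditions and path-dependent matrix inequalities are given.
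\end{abstract}
\end{frontmatter}

\section{Introduction}

The second-order moment of a linear system with multiplicative noise obeys a linear equation on the cone of positive semidefinite matrices. Briat \citep{Briat:21} built on this fact a common stability theory for continuous, discrete and impulsive systems. Its main result \citep[Theorem 5.2]{Briat:21} states that uniform exponential stability is equivalent to the existence of a linear Lyapunov function $\langle P(t),X\rangle$ with $P$ bounded and uniformly positive definite. The continuous-time and discrete-time cases can be found in \citep{Dragan:10,Dragan:13}. The impulsive result has recently been extended to covariance systems on Hilbert spaces, with estimates that are uniform over families of schedules \citep[Theorem 3.1]{Briat:27}.

In those results, $P(t)$ is obtained by integrating over $[t,\infty)$. It therefore depends on coefficients and impulse times that may be unknown at time $t$, and so do the feedback gains computed from it. Timer-dependent conditions avoid this, but are in general only sufficient. Necessary causal conditions under minimum dwell-time are listed as an open problem, in an optimal control setting, in \citep[Section 7]{Briat:26}. We consider here the corresponding question for stability and stabilization.

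The closest earlier work concerns discrete-time switched systems without noise. For them, quadratic Lyapunov functions depending on finitely many past modes are necessary and sufficient for stability \citep{Lee:06}. Dependence on future modes is studied in \citep{Essick:14,DellaRossa:24}, and accuracy estimates in terms of the dimension and the window length are given in \citep{Ahmadi:14,Philippe:16} and, for nonnegative matrices, in \citep{Debauche:22}. Without noise the future can be dispensed with, because the inverse of a reachability Gramian is a Lyapunov matrix. We will see that this is no longer so with noise.

Our first result, Theorem \ref{th:main}, applies to any uniformly bounded family of systems and any increasing pattern of information that includes the past. It shows that the Lyapunov equations have a solution using only that information exactly when the family remains stable under finitely valued random schedules and martingale perturbations that keep the state in the cone. The loss in the decay rate is arbitrarily small. For shift-invariant families with a fixed preview, a finite memory is enough. With full information, the statement reduces to \citep[Theorem 5.2]{Briat:21}. The usual integral formula is not available here. We replace it by semidefinite duality on finite trees, followed by a superposition of inverses and a causal regularization.

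Our second result, Theorem \ref{th:preview}, keeps the hypothesis of \citep[Theorem 5.2]{Briat:21} and strengthens its conclusion. If the time decay rate is $\alpha$ and the overshoot is $\beta$, then $P(t)$ can be chosen to depend on the data in a window $[t-m,t+h]$, for some finite $m$, as soon as
\begin{equation}\label{eq:threshold}
h>\frac{\log\chi}{\alpha},\qquad \chi:=\min\{n,\beta\}.
\end{equation}
Truncating the usual integral gives only the bound $(\log\beta)/\alpha$, which can be arbitrarily large in a fixed dimension. Theorem \ref{th:sharp} shows that \eqref{eq:threshold} cannot be lowered in the worst case. When $\beta\ge n$, a single Wiener process is enough for this.\\

\noindent\textbf{Outline.} Section \ref{sec:prel} introduces information patterns and random solutions. Section \ref{sec:main} contains the stability results, their consequences for stabilization, and the applications.\\

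\noindent\textbf{Notations.} We write $\psd^n$ for the cone of positive semidefinite matrices, $e_1,\ldots,e_n$ for the natural basis, $\He[A]=A+A^\T$ and $\langle A,B\rangle=\trace(AB^\T)$. Adjoints for this inner product carry a star. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, so that $\|X\|_*=\trace X$ on $\psd^n$. Blocks determined by symmetry are written $\star$.

\section{Preliminaries}\label{sec:prel}

We consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot X(t)&=\cC_t(X(t)),\quad t\ne t_k,&\qquad \cC_t(X)&:=\He[A_0(t)X]+\sum_{i=1}^NA_i(t)XA_i(t)^\T+\mu(t)X,\\
X(t_k)&=\cD_k(X(t_k^-)),&\cD_k(X)&:=\sum_{i=0}^NJ_i(k)XJ_i(k)^\T.
\end{aligned}
\end{equation}
This is the system of \citep[Section 5]{Briat:21}, written with right-continuous solutions. A \emph{schedule} $\sigma$ consists of measurable functions $A_i,\mu$, of impulse times $0<t_1<t_2<\ldots$ with no finite accumulation point, and of the matrices $J_i(k)$. There may be finitely many impulses or none. The intervals $[t_k,t_{k+1})$, with $t_0=0$ and the last one possibly unbounded, are the \emph{flow intervals}.

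A \emph{family} $\Sigma$ is a collection of schedules, possibly with repetitions, whose coefficients have a common bound. We fix $b\ge1$ such that
\[
\|2A_0(t)+\mu(t)I\|\le b,\qquad\|\cC_t^*(P)\|\le b\|P\|,\qquad\|\cD_k^*(P)\|\le b\|P\|
\]
for all schedules in $\Sigma$ and all symmetric $P$. The index $\sigma$ is often omitted.

Let $S(t,s)$ be the state-transition operator and $\kappa(t,s)$ the number of impulses in $(s,t]$. We set
\[
\ell(t,s):=t-s+\kappa(t,s),\qquad w(t,s):=e^{-\alpha(t-s)}\rho^{\kappa(t,s)}.
\]
The weights associated with rates $(\alpha',\rho')$ and $(\bar\alpha,\bar\rho)$ are denoted by $w'$ and $\bar w$. The measure $\d\ell$ is the Lebesgue measure plus a unit mass at each impulse time.

Two standard facts will be used. First, $S(t,s)X=\E[\Xi X\Xi^\T]$, where $\Xi$ is the random transition matrix of the stochastic system whose second-order moment obeys \eqref{eq:sys}. Second, if $t-s\le1$ and $\kappa(t,s)=0$, then variation of constants gives, for $X,P\succeq0$,
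\begin{equation}\label{eq:Phi}
S(t,s)X\succeq\Phi X\Phi^\T,\qquad S(t,s)^*P\succeq\Phi^\T P\Phi,\qquad\|\Phi^{-1}\|^2\le e^b,
\end{equation}
where $\Phi$ is the transition matrix of $A_0+\mu I/2$.

\begin{definition}
The family $\Sigma$ is \textbf{uniformly exponentially stable with constants $(\alpha,\rho,\beta)$}, where $\alpha>0$, $\rho\in(0,1)$ and $\beta\ge1$, if $\|S_\sigma(t,s)X\|_*\le\beta w_\sigma(t,s)\|X\|_*$ for all $\sigma\in\Sigma$, $t\ge s\ge0$ and $X\succeq0$.
\end{definition}

\begin{definition}[Information pattern]
An information pattern is a collection of equivalence relations $\sim_t$, $t\ge0$, on $\Sigma$ such that $\sigma\sim_t\sigma'$ implies that $\sigma\sim_s\sigma'$ for all $s\le t$ and that $\sigma$ and $\sigma'$ coincide on $[0,t]$. In the pattern with \textbf{preview} $h\in[0,\infty]$, we have $\sigma\sim_t\sigma'$ if and only if the two schedules coincide up to time $t+h$ included.

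A function $P_\sigma(t)$ is \textbf{adapted} if $P_\sigma(t)=P_{\sigma'}(t)$ whenever $\sigma\sim_t\sigma'$. It is \textbf{regular} if each $P_\sigma$ is Lipschitz on the bounded subsets of each flow interval. It is \textbf{admissible} if it is adapted, regular, and $\alpha_1I\preceq P_\sigma(t)\preceq\alpha_2I$ for some $\alpha_1,\alpha_2>0$ independent of $\sigma$ and $t$.
\end{definition}

Preview $0$ corresponds to causal functions and preview $\infty$ to full information. We denote by $\cR_\sigma$ the union of $\mathbb{Z}_{\ge0}$ and of the set of impulse times of $\sigma$. The shifted schedule $\theta_s\sigma$ is obtained by moving the time origin to $s$ and keeping the impulses in $(s,\infty)$. The family is \emph{shift-invariant} if $\theta_s\sigma\in\Sigma$ for all $\sigma\in\Sigma$ and $s\in\cR_\sigma$.

\begin{definition}[Random solution]\label{def:random}
Let $(\cF_t)_{t\ge s}$ be a filtration satisfying the usual conditions. A random solution starting at $s$ is a pair $(\bs,X)$ such that
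\begin{enumerate}[(a)]
\item $\bs$ takes finitely many values in $\Sigma$, and its $\sim_t$-class is $\cF_{t^-}$-measurable for every $t>s$;
\item $X$ is a c\`adl\`ag $(\cF_t)$-adapted process in $\psd^n$, $\E\|X(t)\|_*$ is locally bounded, and
\begin{equation}\label{eq:random}
X(t)=X(s)+\int_s^t\cC_r(X(r))\d r+\sum_{s<t_k\le t}\big(\cD_k(X(t_k^-))-X(t_k^-)\big)+M(t),
\end{equation}
where the coefficients are those of $\bs$ and $M$ is a martingale with $M(s)=0$.
\end{enumerate}
The filtered probability space is part of the solution.
\end{definition}

With preview $h$, the schedule may thus react to the state, but it has to be announced $h$ time units ahead. The basic example is $X=xx^\T$, where $x$ is the state of a stochastic system; see Section \ref{sec:sde}. Allowing only finitely many values avoids any measurability assumption on $\Sigma$.

For a regular $P$, define $\cL P(t):=\dot P(t)+\cC_t^*(P(t))$ for $t\ne t_k$, and $\cL P(t_k):=\cD_k^*(P(t_k))-P(t_k^-)$ at the impulse times. Relations involving $\dot P$ are understood almost everywhere.

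\begin{proposition}\label{prop:dynkin}
Let $(\bs,X)$ be a random solution starting at $s$.
\begin{enumerate}[(a)]
\item If $P\succeq0$ is adapted and regular on $[s,\infty)$ and $\tau\ge s$ is a bounded stopping time, then
\[
\E\langle P(\tau),X(\tau)\rangle\le\E\langle P(s),X(s)\rangle+\E\int_{(s,\tau]}\langle\cL P(t),X(t^-)\rangle\d\ell(t).
\]
\item If $s\le r\le T$ and the restriction of $\bs$ to $[0,T]$ is $\cF_r$-measurable, then $\E[X(t)|\cF_r]=S(t,r)X(r)$ for $t\in[r,T]$. If, in addition, $\Sigma$ is uniformly exponentially stable with constants $(\alpha,\rho,\beta)$, then
\begin{equation}\label{eq:known}
\E\int_{(r,T]}\|X(t^-)\|_*\d\ell(t)\le\left(\frac\beta\alpha+\frac\beta{1-\rho}\right)\E\|X(r)\|_*.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Proof of statement (a).} The partition induced by $\sim_t$ on the values of $\bs$ changes at finitely many instants. Hence $P_\bs$ is predictable. On bounded intervals it is also bounded and of finite variation. Integration by parts gives
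\[
\langle P(t),X(t)\rangle=\langle P(s),X(s)\rangle+\int_{(s,t]}\langle\cL P(r),X(r^-)\rangle\d\ell(r)+\int_{(s,t]}\langle P(r),\d M(r)\rangle.
\]
The last term is a local martingale. Since the left-hand side is nonnegative, this term is bounded below on bounded intervals by an integrable random variable. It is therefore a supermartingale, and optional stopping concludes.

\step{Proof of statement (b).} Let $F\in\cF_r$ be an event on which the restriction of $\bs$ is constant. By \eqref{eq:random}, the function $t\mapsto\E[\mathbf 1_FX(t)]$ solves \eqref{eq:sys} on $[r,T]$, which gives the identity. Integrating the stability estimate with respect to $\d\ell$ gives \eqref{eq:known}.
\end{proof}

The next result allows us to add the inverses of Lyapunov matrices. It is a form of the classical inequality for parallel sums \citep{Anderson:69,Ando:79}.

\begin{proposition}\label{prop:cone}
Let $T(X)=\E[\Xi X\Xi^\T]$, and let $\cK(T)$ be the closure of the set of pairs $(Y,Y')$ of positive definite matrices such that $T^*(Y'^{-1})\preceq Y^{-1}$. Then $\cK(T)$ is a convex cone, and its positive definite pairs satisfy this inequality. Moreover, $(Y,Y')\in\cK(T)$ and $Y''\succeq Y'$ imply $(Y,Y'')\in\cK(T)$.
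\end{proposition}
\begin{proof}
Only closure under addition needs an argument, and it suffices to consider positive definite pairs $(Y_i,Y_i')$, $i=1,2$. We have
\[
x^\T(Y_1+Y_2)^{-1}x=\min_{x_1+x_2=x}\big(x_1^\T Y_1^{-1}x_1+x_2^\T Y_2^{-1}x_2\big).
\]
Take a minimizing decomposition, and apply the same formula to $Y_1',Y_2'$ and $\Xi x=\Xi x_1+\Xi x_2$. This yields
\[
x^\T T^*\big((Y_1'+Y_2')^{-1}\big)x\le\sum_{i=1}^2x_i^\T T^*(Y_i'^{-1})x_i\le\sum_{i=1}^2x_i^\T Y_i^{-1}x_i=x^\T(Y_1+Y_2)^{-1}x,
\]
as required.
\end{proof}

\section{Linear Matrix-Valued Symmetric Impulsive Systems with Partial Information}\label{sec:main}

Theorem \ref{th:main} characterizes the existence of adapted Lyapunov functions. The preview they require is bounded from above in Theorem \ref{th:preview} and from below in Theorem \ref{th:sharp}. Theorem \ref{th:stabz} deals with stabilization, and three applications close the section.

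\subsection{Main stability result}

We say that $P$ \emph{certifies the rate} $(\alpha',\rho')$ if, for every schedule,
\begin{equation}\label{eq:rate}
\dot P(t)+\cC_t^*(P(t))\preceq-\alpha'P(t),\qquad\cD_k^*(P(t_k))\preceq\rho'P(t_k^-).
\end{equation}

\begin{theorem}\label{th:main}
For a family $\Sigma$ with a given information pattern, the following statements are equivalent:
\begin{enumerate}[(a)]
\item The family is \textbf{adaptively stable}: there exist $\alpha>0$, $\rho\in(0,1)$ and $\beta\ge1$ such that
\begin{equation}\label{eq:adaptive}
\E\big[w(\tau,s)^{-1}\|X(\tau)\|_*\big]\le\beta\,\E\|X(s)\|_*
\end{equation}
for all $s\ge0$, all random solutions starting at $s$ and all bounded stopping times $\tau\ge s$.
\item There exists $\gamma>0$ such that, for all $s\ge0$ and all random solutions starting at $s$,
\[
\E\int_{(s,\infty)}\|X(t^-)\|_*\d\ell(t)\le\gamma\,\E\|X(s)\|_*.
\]
\item There exist an admissible $P$ and scalars $\beta_1,\beta_2>0$ such that, for every schedule, the \textbf{Lyapunov equations}
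\[
\dot P(t)+\cC_t^*(P(t))=-Q(t),\qquad\cD_k^*(P(t_k))-P(t_k^-)=-R(k)
\]
hold with $\beta_1I\preceq Q(t)\preceq\beta_2I$ and $\beta_1I\preceq R(k)\preceq\beta_2I$.
\item There exist an admissible $P$ and $\alpha_3>0$ such that the \textbf{Lyapunov inequalities} $\cL P\preceq-\alpha_3I$ hold for every schedule.
\end{enumerate}
Moreover:
\begin{enumerate}[(i)]
\item If (a) holds with the rate $(\alpha,\rho)$, then $P$ in (c) can be chosen to certify any given rate with $\alpha'\in(0,\alpha)$ and $\rho'\in(\rho,1)$, and with $Q$ piecewise continuous when the coefficients are. Conversely, \eqref{eq:adaptive} holds with every rate certified by an admissible $P$.
\item If $\Sigma$ is shift-invariant and the pattern is that with preview $h$, then this $P$ can be chosen with \textbf{finite memory}: for some $m<\infty$, $P_\sigma(t)$ depends only on $t$ and on the restriction of $\sigma$ to $[t-m,t+h]$.
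\end{enumerate}
\end{theorem}
\begin{proof}
Statement (c) clearly implies (d). By Proposition \ref{prop:dynkin}(a), statement (d) implies (b) with $\gamma=\alpha_2/\alpha_3$. The converse part of (i) follows from the same proposition applied to $P/w'(\cdot,s)$, since \eqref{eq:rate} gives $\cL(P/w')\preceq0$.

\step{Proof that statement (b) implies statement (a).} We follow the argument of Khas'minskii's lemma. Let $r>s$ and let $\xi\ge0$ be bounded and $\cF_{r^-}$-measurable. Then $(\bs,\xi X)$ is a random solution starting at $r$, and $\xi(M(r)-M(r^-))$ has zero mean. Hence
\begin{equation}\label{eq:xi}
\E\left[\xi\int_{(r,\infty)}\|X(t^-)\|_*\d\ell(t)\right]\le\gamma\,\E\big[\xi\|X(r)\|_*\big]\le\gamma b\,\E\big[\xi\|X(r^-)\|_*\big].
\end{equation}
Choose $\eps>0$ with $(e^\eps-1)\gamma b=1/2$ and let $\zeta(t):=e^{\eps\ell(t,s)}$, so that
\[
\zeta(t^-)\le1+(e^\eps-1)\int_{(s,t)}\zeta(r^-)\d\ell(r).
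\]
Insert this bound in the finite quantity $I_T:=\E\int_{(s,T]}\zeta(t^-)\|X(t^-)\|_*\d\ell(t)$ and exchange the integrals. For the Lebesgue part of $\d\ell(r)$, use \eqref{eq:xi} with $\xi=\zeta(r^-)$. For each of the finitely many possible impulse times $r\le T$, use it with $\zeta(r^-)$ times the indicator that $\bs$ has an impulse at $r$. We obtain
\[
I_T\le\gamma\,\E\|X(s)\|_*+I_T/2.
\]
Since $\cL(\zeta I)(t)\preceq be^\eps\zeta(t^-)I$, Proposition \ref{prop:dynkin}(a) now gives \eqref{eq:adaptive} with $\alpha=\eps$, $\rho=e^{-\eps}$ and $\beta=1+2\gamma be^\eps$.

\step{Proof that statement (a) implies statement (c).} The construction has four steps, and also proves (i) and (ii).

\step{Step 1. Finitely many schedules and times.} Let $\Sigma'\subset\Sigma$ be finite and let $r_0<\ldots<r_p$. We claim that there are adapted matrices $P_\sigma(r_i)$, $\sigma\in\Sigma'$, such that
\begin{equation}\label{eq:finite}
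P_\sigma(r_0)\preceq2\beta I,\qquad P_\sigma(r_i)\succeq I,\qquad S_\sigma(r_j,r_i)^*P_\sigma(r_j)\preceq w_\sigma(r_j,r_i)P_\sigma(r_i)\quad(i<j).
\end{equation}
It suffices to consider $j=i+1$ and to treat each $\sim_{r_0}$-class separately, so assume that $\Sigma'$ is a single class.

The $\sim_{r_i}$-classes of $\Sigma'$ form the nodes of depth $i$ of a tree with root $o$. For a node $v$ of depth $i\ge1$, the operator $T_v:=S_\sigma(r_i,r_{i-1})/w_\sigma(r_i,r_{i-1})$ and the number $w_v:=w_\sigma(r_i,r_0)$ do not depend on $\sigma\in v$. Let $T_o$ be the identity and $w_o=1$. Consider the semidefinite program
\[
\text{minimize }g\quad\text{subject to}\quad P_o\preceq gI,\quad P_u\succeq I,\quad T_v^*(P_v)\preceq P_u\ \text{ for all nodes $u$ and children $v$ of $u$}.
\]
It is strictly feasible, as one sees by choosing the matrices from the leaves to the root, and its value $g^*$ is at least one. By strong duality, there exist $X_u,Z_u\succeq0$ such that
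\begin{equation}\label{eq:dual}
\trace X_o=1,\qquad T_u(X_u)=Z_u+\sum_{v\text{ child of }u}X_v,\qquad\sum_u\trace Z_u=g^*.
\end{equation}

We now turn these multipliers into a random solution. A relation between nonanticipativity constraints and martingales is familiar from stochastic programming \citep{Rockafellar:76}. Let $(\bs,j)$ be uniformly distributed on $\Sigma'\times\{0,\ldots,p\}$ and let $\tau:=r_j$. For $t\in[r_i,r_{i+1})$, let $\cF_t$ be generated by the $\sim_{r_{i+1}}$-class of $\bs$ and by $\min\{j,i+1\}$. For $t\ge r_p$, let it contain all events. Then $\tau$ is a stopping time and Definition \ref{def:random}(a) holds.

For a node $u$ of depth $i$, set
\[
G_u:=\{\bs\in u,\ j\ge i\},\qquad H_u:=\{\bs\in u,\ j=i\}.
\]
The event $G_u$ is the disjoint union of $H_u$ and of the $G_v$ over the children $v$ of $u$, and all these events belong to $\cF_{r_i}$. At time $r_i$, reset the state on $G_u$ to
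\[
X(r_i):=\frac{w_uZ_u}{\P(H_u)}\ \text{ on }H_u,\qquad X(r_i):=\frac{w_uX_v}{\P(G_v)}\ \text{ on }G_v.
\]
Apart from these resets, let $X$ follow \eqref{eq:sys} with the schedule $\bs$. Then $X$ is $(\cF_t)$-adapted and positive semidefinite, and the process $M$ in \eqref{eq:random} is constant except at $r_1,\ldots,r_p$.

The jump of $M$ at $r_i$ vanishes on $\{j<i\}$. The remaining atoms of $\cF_{r_i^-}$ are the events $G_u$ of depth $i$. On $G_u$ the jump equals $X(r_i)-w_uT_u(X_u)/\P(G_u)$, which has zero mean there by \eqref{eq:dual}. Thus $M$ is a martingale. Finally, $\E\|X(r_0)\|_*=1$ and
\[
\E\big[w(\tau,r_0)^{-1}\|X(\tau)\|_*\big]=\sum_u\trace Z_u=g^*.
\]
Statement (a) gives $g^*\le\beta$, which proves the claim.

\step{Step 2. All schedules and times.} The matrices in \eqref{eq:finite} need not be uniformly bounded, but their inverses are. Fix $s\ge0$ and let $y:=e^{-b}/(2\beta)$. We claim that there is an adapted function $Y^s_\sigma(t)$, $t\ge s$, with $0\preceq Y^s_\sigma(t)\preceq I$ and
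\begin{align}
&\big(Y^s_\sigma(r),Y^s_\sigma(t)\big)\in\cK\big(S_\sigma(t,r)/w_\sigma(t,r)\big)&&\text{for }s\le r<t,\label{eq:Ycone}\\
&Y^s_\sigma(t)\succeq yI&&\text{if }t\le s+1\text{ and }\kappa_\sigma(t,s)=0.\label{eq:Ylow}
\end{align}
Each of these conditions, and each equality expressing adaptedness, defines a closed subset of the compact space $\prod_{(\sigma,t)}\{Y:0\preceq Y\preceq I\}$. Any finite number of them involve finitely many schedules and times. They are then satisfied by the inverses of the matrices of Step 1 with $r_0=s$. For \eqref{eq:Ylow}, this is because \eqref{eq:Phi} and \eqref{eq:finite} give $\Phi^\T P_\sigma(t)\Phi\preceq2\beta I$. The claim follows by compactness.

Under the assumptions of (ii), we use this argument only for $s=0$ and define
\begin{equation}\label{eq:shift}
Y^s_\sigma(t):=Y^0_{\theta_s\sigma}(t-s),\qquad s\in\cR_\sigma.
\end{equation}
This function satisfies \eqref{eq:Ycone} and \eqref{eq:Ylow}, and depends on $\sigma$ only through its restriction to $[s,t+h]$.

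\step{Step 3. Uniform bounds.} Choose $\eps>0$ such that $\bar\alpha:=\alpha-2\eps>\alpha'$ and $\bar\rho:=\rho e^{2\eps}<\rho'$. Let $\varphi(u):=\max\{e^{-\eps u}-e^{-\eps m},0\}$, where the integer $m$ is so large that
\begin{equation}\label{eq:m}
2me^{-\eps m}\le y\varphi(1).
\end{equation}
Define the adapted function
\begin{equation}\label{eq:Ysum}
Y_\sigma(t):=\sum_{s\in\cR_\sigma,\ s\le t}\varphi(\ell_\sigma(t,s))\,Y^s_\sigma(t).
\end{equation}
At most $m$ integers and $m$ impulse times contribute to this sum, and all of them lie in $(t-m,t]$. The latest $s$ satisfies $t\le s+1$ and $\kappa(t,s)=0$. Hence $y\varphi(1)I\preceq Y(t)\preceq2mI$.

Let $r<t$ and $d:=\ell(t,r)$. We have $e^{-\eps d}\varphi(u)\le\varphi(u+d)+\eps de^{-\eps m}$ for all $u\ge0$. Applying this to the at most $2m$ nonzero terms below, and then using \eqref{eq:m}, we get
\[
Y':=\sum_{s\in\cR_\sigma,\ s\le r}\varphi(\ell(r,s))Y^s(t)\preceq e^{\eps d}\big(Y(t)+2m\eps de^{-\eps m}I\big)\preceq e^{\eps d}(1+\eps d)Y(t)\preceq e^{2\eps d}Y(t).
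\]
By \eqref{eq:Ycone} and Proposition \ref{prop:cone}, the cone $\cK(S(t,r)/w(t,r))$ contains $(Y(r),Y')$, and hence $(Y(r),e^{2\eps d}Y(t))$. Therefore $\bar P:=Y^{-1}$ satisfies
\begin{equation}\label{eq:rough}
c_1I\preceq\bar P(t)\preceq c_2I,\qquad S(t,r)^*\bar P(t)\preceq\bar w(t,r)\bar P(r)\quad(r\le t),
\end{equation}
with $c_1=1/(2m)$ and $c_2=1/(y\varphi(1))$.

\step{Step 4. Regularization.} The function $\bar P$ may be discontinuous between impulses, and it has to be smoothed using past values only. Fix a schedule and a flow interval $[a,a')$. For the purposes of this interval, replace $\bar P(r)$ by $\bar P(a)$ for $r<a$. Let $\cU(t,r)$ be the transition operator of the equation given by $\dot P=-\cC_t^*(P)-\bar\alpha P$ on $[a,a')$ and by $\dot P=0$ before $a$.

For $a\le r\le r'<a'$, we have $\cU(r,r')=e^{\bar\alpha(r'-r)}S(r',r)^*$. Set $\Pi(t,r):=\cU(t,r)\bar P(r)$. Then \eqref{eq:rough} gives, for all $r\le r'<a'$,
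\begin{equation}\label{eq:Pi}
\Pi(t,r)-\Pi(t,r')=\cU(t,r)Z,\qquad Z:=\bar P(r)-\cU(r,r')\bar P(r')\succeq0.
\end{equation}
In particular, $\Pi(a,\cdot)$ is nonincreasing, and hence measurable. For $\delta\in(0,1/2]$ and $t\in[a,a')$, let
\[
\hat P(t):=\frac1{\delta^2}\int_0^\delta\!\!\int_0^\delta\Pi(t,t-u-v)\,\d u\,\d v,\qquad F(t):=\frac1{\delta^2}\int_{t-\delta}^t\big(\Pi(t,r-\delta)-\Pi(t,r)\big)\d r.
\]
Since $\Pi(t,r)=\cU(t,a)\Pi(a,r)$, the function $F$ is continuous and
\[
\dot{\hat P}=-\cC_t^*(\hat P)-\bar\alpha\hat P-F,\qquad\hat P(a)=\bar P(a).
\]

The matrix $F$ need not be positive semidefinite, because $\cU(t,r)$ need not preserve the cone for $t>r$. We correct this as follows. Let $\eta:=e^{2(b+\bar\alpha)\delta}-1$, take $\delta$ so small that $n\eta\le1/2$, and define
\[
\Gamma(Z):=Z+2\eta\trace(Z)I.
\]
For $0\le t-r\le2\delta$ we have $\|\cU(t,r)Z-Z\|\le\eta\|Z\|$. If $Z\succeq0$, it follows that $\cU(t,r)Z\succeq-\eta\|Z\|I$ and $\trace(\cU(t,r)Z)\ge\|Z\|/2$, so that $\Gamma(\cU(t,r)Z)\succeq0$. By \eqref{eq:Pi} and $\Pi(t,t)=\bar P(t)$, we conclude that $\Gamma(F)\succeq0$ and $\Gamma(\hat P-\bar P)\succeq0$.

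Now set $P:=\Gamma(\hat P)$. Then $P\succeq\bar P\succeq c_1I$, $\|\hat P\|\le2c_2$ and $\|P\|\le4c_2$. Moreover,
\[
Q:=-\dot P-\cC_t^*(P)=\bar\alpha P+\Gamma(F)+(\Gamma\cC_t^*-\cC_t^*\Gamma)(\hat P).
\]
The last term has norm at most $8n\eta bc_2$. Hence $Q\succeq\alpha'P$ for a small $\delta$ that does not depend on the schedule or the interval. Since $\|F\|\le4c_2/\delta$, the function $Q$ is uniformly bounded. It is piecewise continuous when the coefficients are.

Letting $r\uparrow t=t_k$ in \eqref{eq:rough} and using $\bar P\preceq P$ gives $\cD_k^*(\bar P(t_k))\preceq\bar\rho P(t_k^-)$. We also have
\[
P(t_k)=\Gamma(\bar P(t_k))\preceq(1+2n\eta c_2/c_1)\bar P(t_k).
\]
Thus, for small $\delta$, $\cD_k^*(P(t_k))\preceq\rho'P(t_k^-)$, and so $(1-\rho')P(t_k^-)\preceq R(k)\preceq P(t_k^-)$.

Finally, $P_\sigma(t)$ is determined by $\sigma$ and $\bar P_\sigma$ on $[t-1,t]$, and is therefore adapted. With the choice \eqref{eq:shift}, it depends on $\sigma$ only through its restriction to $[t-m-1,t+h]$. This proves (c), (i) and (ii).
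\end{proof}

Deterministic solutions are random solutions, so adaptive stability always implies uniform exponential stability. Under full information, and in particular for a single schedule, \eqref{eq:known} gives the converse. Theorem \ref{th:main} then reduces to \citep[Theorem 5.2]{Briat:21}.\footnote{The adjoints are missing from the displayed statement of that theorem, but are used in its proof.}

\subsection{Optimal preview}

We now assume stability for deterministic schedules only. Recall that $\chi=\min\{n,\beta\}$.

\begin{theorem}[Sufficient preview]\label{th:preview}
Let $\Sigma$ be uniformly exponentially stable with constants $(\alpha,\rho,\beta)$, and let $(\log\chi)/\alpha<h<\infty$. Then the statements of Theorem \ref{th:main} hold with preview $h$. For any
\[
0<\alpha'<\alpha-\frac{\log\chi}h,\qquad\rho<\rho'<1,
\]
the function $P$ in statement (c) can be chosen to have finite memory and to certify the rate $(\alpha',\rho')$.
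\end{theorem}
\begin{proof}
Adding all shifts to $\Sigma$ preserves the constants, so we may assume that $\Sigma$ is shift-invariant. Replacing $\mu$ by $\mu+\alpha'$ and $J_i$ by $J_i/\sqrt{\rho'}$ gives a family with constants $(\alpha-\alpha',\rho/\rho',\beta)$, which still satisfies the condition on $h$. A solution of (c) for that family is a solution of (c) for $\Sigma$ that certifies $(\alpha',\rho')$. By Theorem \ref{th:main}, it is therefore enough to prove statement (b) when $\chi e^{-\alpha h}<1$.

We first construct a causal function $\Lambda$, uniformly bounded and uniformly positive definite, and $q<1$ such that
\begin{equation}\label{eq:block}
S(r+h,r)^*\Lambda(r+h)\preceq q\Lambda(r),\qquad r\ge0.
\end{equation}
If $\chi=\beta$, take $\Lambda=I$. Otherwise, choose $\bar\rho\in(\rho,1)$ and $\bar\alpha\in(0,\alpha)$ with $q:=ne^{-\bar\alpha h}<1$, and consider the reachability Gramian
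\[
Y(t):=\sum_{s\in\cR_\sigma,\ s\le t}\bar w(t,s)^{-1}S(t,s)I.
\]
Its trace is at most $n\beta\big((1-e^{\bar\alpha-\alpha})^{-1}+(1-\rho/\bar\rho)^{-1}\big)$. By \eqref{eq:Phi}, its last term is at least $e^{-b}I$. It also satisfies
\begin{equation}\label{eq:gramian}
S(t,r)Y(r)\preceq\bar w(t,r)Y(t).
\end{equation}
Every $X\succeq0$ obeys $X\preceq\langle Y(r)^{-1},X\rangle Y(r)$. Hence
\[
\langle Y(r+h)^{-1},S(r+h,r)X\rangle\le ne^{-\bar\alpha h}\langle Y(r)^{-1},X\rangle,
\]
which is \eqref{eq:block} with $\Lambda=Y^{-1}$. Spreading a dimensional factor over a window is also the idea behind the estimates of \citep{Ahmadi:14,Philippe:16,Debauche:22}.

Consider a random solution starting at $s$, and let $r_j:=s+jh$. The restriction of $\bs$ to $[0,r_{j+1}]$ is $\cF_{r_j}$-measurable, and so is $\Lambda(r_{j+1})$. Proposition \ref{prop:dynkin}(b) and \eqref{eq:block} give
\[
\E\langle\Lambda(r_j),X(r_j)\rangle\le q^j\,\E\langle\Lambda(s),X(s)\rangle.
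\]
Summing \eqref{eq:known} over the intervals $(r_j,r_{j+1}]$ yields statement (b).
\end{proof}

When $N=0$, a Schur complement turns \eqref{eq:gramian} into \eqref{eq:rough} with $\bar P=Y^{-1}$, and no preview is needed. The next result shows that this fails in the presence of noise.

\begin{theorem}[Necessary preview]\label{th:sharp}
Let $n\ge2$, $\alpha>0$, $\rho\in(0,1)$, $\beta\ge1$, $h\in[0,\infty)$, $\alpha'\in[0,\alpha]$ and $\rho'\in(0,1]$. In each of the following cases, there is a uniformly exponentially stable family with constants $(\alpha,\rho,\beta)$ for which no admissible $P$ with preview $h$ certifies the rate $(\alpha',\rho')$.
\begin{enumerate}[(a)]
\item $\beta\ge n$ and $ne^{-(\alpha-\alpha')h}>1$. The family can be chosen with $N=1$ and without impulses.
\item $\chi\rho e^{-(\alpha-\alpha')h}>\rho'$. The family can be chosen with $N=n-1$, with the same constant matrices for all schedules, and with all dwell-times larger than $h$.
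\end{enumerate}
\end{theorem}
\begin{proof}
In both cases, the family consists of all infinite concatenations of $n$ blocks, which are identical for an initial duration larger than $h$. Let $S_j$ be the transition operator of block $j$ and $w_j'$ its weight. We will arrange that
\begin{equation}\label{eq:gain}
S_j(e_je_j^\T)\succeq g\,w_j'I,\quad j=1,\ldots,n,\qquad\text{with }ng>1.
\end{equation}
Suppose that an admissible $P$ certifies $(\alpha',\rho')$. Its value at the end of a finite word $u$ of blocks depends only on $u$; call it $P_u$. We have $S_j^*(P_{uj})\preceq w_j'P_u$, and \eqref{eq:gain} gives $g\trace P_{uj}\le e_j^\T P_ue_j$. Let $p:=\inf_u\trace P_u>0$. Summing over $j$ and taking the infimum over $u$ yields $ngp\le p$, a contradiction. It remains to construct the blocks.

\step{Proof of statement (a).} Let $\mu=-\alpha$ and $K,\delta>0$. Block $j$ begins with $A_0=A_1=0$ for a duration $h+\delta$. Then, for each $i\ne j$ in turn, it uses
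\[
A_0=-\tfrac K2e_ie_i^\T,\qquad A_1=\sqrt K\,e_ie_j^\T
\]
for a duration $\delta$. At all times $\cC_t(I)=-\alpha I$. Since $X\preceq\|X\|_*I$, this gives $\|S(t,s)X\|_*\le ne^{-\alpha(t-s)}\|X\|_*$.

Diagonal states remain diagonal. Apart from the common decay, the only dynamics in phase $i$ is $\dot X_{ii}=K(X_{jj}-X_{ii})$. The matrix inequality in \eqref{eq:gain} thus holds with
\[
g=(1-e^{-K\delta})e^{-(\alpha-\alpha')(h+n\delta)},
\]
and $ng>1$ when $\delta$ is small and $K\delta$ is large.

\step{Proof of statement (b).} Since the exponential map onto $SO(n)$ is surjective, there is a skew-symmetric $A_0$ such that $e^{\delta A_0}e_j=\pm e_{j-1}$, with indices modulo $n$. Let $\mu=-\alpha$, $A_i=0$ for $i\ge1$, and $J_{i-1}=\sqrt{\chi\rho/n}\,e_ie_1^\T$ for $i=1,\ldots,n$. Then
\[
\cD(X)=\frac{\chi\rho}nX_{11}I.
\]
The flow multiplies the trace by $e^{-\alpha t}$ and preserves the set of multiples of $I$. The first impulse multiplies the trace by at most $\chi\rho$ and produces a multiple of $I$. Each later impulse multiplies it by $\chi\rho/n\le\rho$. The stability estimate therefore holds for all impulse sequences.

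Let $T$ be the multiple of $n\delta$ in $(h,h+n\delta]$. Block $j$ flows for a duration $T_j:=T+(j-1)\delta$ and ends with an impulse. Since $e^{T_jA_0}e_j=\pm e_1$, the matrix inequality in \eqref{eq:gain} holds with
\[
g=\frac{\chi\rho}{n\rho'}e^{-(\alpha-\alpha')(h+2n\delta)},
\]
and $ng>1$ for small $\delta$.
\end{proof}

Take $\alpha'=0$ and $\rho'=1$. For every $h<(\log\chi)/\alpha$, we obtain a stable family for which even the nonstrict Lyapunov inequalities have no admissible solution. This holds for every $\rho$ if $\beta\ge n$, and for $\rho$ close to one otherwise. Taking instead $\rho'$ close to $\rho$ in case (b) shows that the rate loss $(\log\chi)/h$ in Theorem \ref{th:preview} is also optimal.

\subsection{Stabilization}

Let the schedules now include uniformly bounded input matrices $B_i(t)$ and $E_i(k)$, with $B_i$ measurable. The closed-loop system is obtained by replacing $A_i$ by $A_i+B_iK_i$ and $J_i$ by $J_i+E_iG_i$. The gains are \emph{nonanticipative} if they are measurable in time, uniformly bounded, and coincide on $[0,t]$ for any two schedules with $\sigma\sim_t\sigma'$. The same term is used for the variables $U_i,V_i$ in
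\[
\Psi_i:=A_iY+B_iU_i,\qquad\Theta_i:=J_i(k)Y(t_k^-)+E_i(k)V_i(k),\qquad\Delta:=-\dot Y+\He[\Psi_0]+\mu Y.
\]
The first statement below identifies what the design conditions of \citep[Section 5.4]{Briat:21} characterize when their unknowns must be nonanticipative. The second adapts the forward stability criteria of \citep{Dragan:10,Dragan:13} and gives the conditions for ordinary stabilizability.

\begin{theorem}\label{th:stabz}
Consider a family with a given information pattern.
\begin{enumerate}[(a)]
\item Nonanticipative gains making the closed-loop family adaptively stable exist if and only if there are an admissible $Y$, nonanticipative $U_i,V_i$ and $\eps>0$ such that, for every schedule,
\[
\begin{bmatrix}\Delta&\row_{i=1}^N[\Psi_i^\T]\\\star&-I_N\otimes Y\end{bmatrix}\preceq-\eps I,\qquad
\begin{bmatrix}-Y(t_k^-)&\row_{i=0}^N[\Theta_i^\T]\\\star&-I_{N+1}\otimes Y(t_k)\end{bmatrix}\preceq-\eps I.
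\]
\item Nonanticipative gains making it uniformly exponentially stable exist if and only if there are such $Y,U_i,V_i,\eps$ with
\[
\begin{bmatrix}\Delta&\row_{i=1}^N[\Psi_i]\\\star&-I_N\otimes Y\end{bmatrix}\preceq-\eps I,\qquad
\begin{bmatrix}-Y(t_k)&\row_{i=0}^N[\Theta_i]\\\star&-I_{N+1}\otimes Y(t_k^-)\end{bmatrix}\preceq-\eps I.
\]
\end{enumerate}
In both cases one can take $K_i=U_iY^{-1}$ and $G_i(k)=V_i(k)Y(t_k^-)^{-1}$.
\end{theorem}
\begin{proof}
The change of variables preserves nonanticipativity. The off-diagonal blocks, $Y$ and $Y^{-1}$ are uniformly bounded. Hence each inequality is equivalent, up to a change of $\eps$, to the same bound on its Schur complement. All operators below are those of the closed-loop system.

\step{Proof of statement (a).} With $P=Y^{-1}$, the Schur complements are $Y(t^-)(\cL P)(t)Y(t^-)$. The result follows from Theorem \ref{th:main}(d).

\step{Proof of statement (b).} The Schur complement conditions read
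\[
\dot Y\succeq\cC_t(Y)+\eps I,\qquad Y(t_k)\succeq\cD_k(Y(t_k^-))+\eps I.
\]
Suppose that they hold, with $\alpha_1I\preceq Y\preceq\alpha_2I$ and $\eps<\alpha_2$. Set $\alpha=\eps/\alpha_2$ and $\rho=1-\eps/\alpha_2$. Then $w(\cdot,s)Y$ is a supersolution of \eqref{eq:sys}, so $S(t,s)Y(s)\preceq w(t,s)Y(t)$. This gives stability with $\beta=n\alpha_2/\alpha_1$.

Conversely, for stabilizing gains, solve these relations with equality, $\eps=1$ and $Y(0)=I$. The solution is adapted and regular. It is uniformly bounded by stability, and $Y\succeq e^{-b}I$ by variation of constants and \eqref{eq:Phi}.
\end{proof}

Theorem \ref{th:sharp}, with $B_i=0$ and $E_i=0$, shows that the two sets of conditions are not equivalent in general.

\subsection{Applications}

\subsubsection{Stochastic systems with state-dependent scheduling}\label{sec:sde}

Consider the system
\begin{equation}\label{eq:sde}
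\d x=A_0(t)x\,\d t+\sum_{i=1}^NA_i(t)x\,\d W_i,\qquad x(t_k)=\Big(J_0(k)+\sum_{i=1}^N\nu_i(k)J_i(k)\Big)x(t_k^-).
\end{equation}
Here $W$ is an $(\cF_t)$-Wiener process and $x(s)$ is $\cF_s$-measurable and square integrable. The vector $\nu(k)$ is $\cF_{t_k}$-measurable, with zero mean and identity covariance given $\cF_{t_k^-}$. For deterministic schedules, the second-order moment obeys \eqref{eq:sys} with $\mu=0$.

\begin{corollary}
Assume that this moment system is uniformly exponentially stable over $\Sigma$ with constants $(\alpha,\rho,\beta)$, and let $h$ and $\alpha'$ be as in Theorem \ref{th:preview}. Then there is $\beta'>0$ such that
\[
\E\|x(t)\|^2\le\beta'e^{-\alpha'(t-s)}\E\|x(s)\|^2,\qquad t\ge s,
\]
for every finitely valued random schedule in $\Sigma$ whose restriction to $[0,r+h]$ is $\cF_{r^-}$-measurable for all $r>s$.
\end{corollary}
\begin{proof}
By It\^o's formula, $(\bs,xx^\T)$ is a random solution. Apply Theorem \ref{th:preview} and the converse part of Theorem \ref{th:main}(i).
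\end{proof}

The threshold is optimal here as well. In the example of Theorem \ref{th:sharp}(b), take the drift $A_0-\alpha I/2$ and the jumps $x(t_k)=\sqrt{\chi\rho}\,x_1(t_k^-)e_{j_k}$, where the $j_k$ are independent and uniform on $\{1,\ldots,n\}$. These jumps can be written as in \eqref{eq:sde} and have the moment operator $\cD$. Start from $x(0)=e_1$ with $j_0=1$. A scheduler that observes $x(t_k)$ and picks the next dwell-time $T_{j_k}>h$ multiplies $\|x\|^2$ by at least $\chi\rho e^{-\alpha(h+2n\delta)}$ per impulse, for any prescribed number of impulses. This factor exceeds one if $h<(\log\chi)/\alpha$, $\rho$ is close to one and $\delta$ is small.

\subsubsection{Minimum dwell-time conditions}

The timer-dependent conditions of \citep[Section 5.5.1]{Briat:21} for a minimum dwell-time $\bar T$ define a causal Lyapunov function, so they certify adaptive stability. They are stated there as being also necessary for mean-square stability. Theorem \ref{th:sharp}(b), with $h=\bar T$, $\beta=n$, $\alpha'=0$, $\rho'=1$ and $n\rho e^{-\alpha\bar T}>1$, shows that they are not. Necessity is not restored by letting $P$ depend on all past impulse times. By Theorem \ref{th:preview}, it is restored by a finite memory and a preview satisfying \eqref{eq:threshold}.

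\subsubsection{Path-dependent conditions for discrete-time switched systems}

Consider $X(k)=\cD_{i(k)}(X(k-1))$ under arbitrary switching among finitely many distinct operators of the form given in \eqref{eq:sys}. This is a shift-invariant family with $t_k=k$ and $\cC_t=0$. The next result identifies the property certified by the analogue of the matrix inequalities of \citep{Lee:06,Essick:14}.

\begin{corollary}
For $L\in\mathbb{Z}_{\ge0}$, the following statements are equivalent:
\begin{enumerate}[(a)]
\item The family is adaptively stable with preview $L$.
\item For some $m\ge1$, there are positive definite matrices, indexed by the words of length $m+L$, such that
\[
\cD_{i_{m+1}}^*(P_{i_2\ldots i_{m+L+1}})\prec P_{i_1\ldots i_{m+L}}\qquad\text{for all }i_1,\ldots,i_{m+L+1}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Assume (a). By \eqref{eq:shift} and \eqref{eq:Ysum}, for $k\ge m$ the matrix $\bar P(k)$ is a function of the word $i(k-m+1)\ldots i(k+L)$, and this function does not depend on $k$. Then \eqref{eq:rough} gives (b).

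Assume (b), and extend all switching sequences to the left by one fixed mode. On $[k,k+1)$, let $P(t):=e^{-\eps(t-k)}P_{i(k-m+1)\ldots i(k+L)}$. For small $\eps>0$, this function satisfies statement (d) of Theorem \ref{th:main}.
\end{proof}

\section{Concluding statements and future works}

For uniformly bounded families of matrix-valued impulsive systems, adapted linear Lyapunov functions characterize adaptive stability. This property follows from uniform exponential stability once the preview exceeds $\log(\min\{n,\beta\})/\alpha$, and may fail for any shorter preview. The case of equality is not settled here. The general construction relies on compactness and does not assert measurability of $P$ with respect to the schedule, so the treatment of random schedules with continuous distributions remains to be done. It would also be of interest to carry the duality of Step 1 over to the optimal control and dissipativity problems of \citep{Briat:26}.

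\end{document}
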